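# Robust estimators for generalized linear models with an arbitrary random intercept: exact linearization and a sharp criterion for counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which generalized linear models the slopes can be estimated robustly when overdispersion is produced by a random intercept that is independent of the covariates and has an unknown distribution. We first show that a randomized transformation of the response turns many of these models exactly into linear or censored linear regressions with i.i.d. errors. This holds for every infinitely divisible exponential family with canonical link and for Beta regression with logit link, provided that the dispersion parameter of the family is known. For negative binomial regression with log link, it need not be known. For nondegenerate designs we obtain an estimator with error of order $\varepsilon+\sqrt{p/n}$ when a small fraction $\varepsilon$ of the sample is replaced. We then prove converses for natural exponential families with canonical link and parameter space $\mathbb R$. For count families that satisfy a regularity condition, such an estimator exists if and only if $\int_0^\infty e^{\theta/2}V(\theta)^{-1}d\theta<\infty$, where $V(\theta)$ is the variance. In Conway–Maxwell–Poisson regression with known exponent $\nu$, this means $\nu<2$. For families with bounded support it never exists. Finally, in the comparison of two samples, ignorance of the intercept distribution never makes a negative effect easier to fake if and only if the family is infinitely divisible without negative jumps.

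## 1 Introduction

Data often vary more than a generalized linear model (GLM) allows, and a common remedy is to add a random intercept to the linear predictor. Negative binomial (NB) regression is Poisson regression with a log-gamma intercept. Zero-inflated models let the intercept take the value $-\infty$. The distribution of the intercept is usually chosen for convenience.

Robust estimators for GLMs depend on this choice, because they are made consistent by a correction computed under the assumed response distribution. Examples are the proposals of Künsch et al. (1989), Cantoni and Ronchetti (2001), Aeberhard et al. (2014), and Valdora and Yohai (2014, 2026). The procedure of Amiguet, Marazzi, Valdora and Yohai (2017) shows where the distribution enters. It starts from the maximum rank correlation estimator (Han, 1987), which uses only a stochastic ordering and therefore tolerates any random intercept. However, this gives only the direction of the slope vector, and the length is obtained from a parametric model. The authors take this route because GLM residuals have no common distribution, which rules out the usual high breakdown methods of linear regression.

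Other methods leave the distribution of the intercept free. They include pseudo maximum likelihood for the log link (Gourieroux et al., 1984), nonparametric maximum likelihood (Aitkin, 1996), and series expansions (Gurmu et al., 1999). They come with no bound on the effect of outliers. Minimum distance and related estimators (Donoho and Liu, 1988; Baraud and Chen, 2024) keep the fitted distribution close to the true one. This does not by itself control the slopes, because recovering a mixing distribution is an ill-posed problem.

In this paper we study when both kinds of protection can be had together. We show that NB regression, and, for a known dispersion parameter, Beta regression and all infinitely divisible GLMs with canonical link, are randomized versions of linear or censored linear models. Unlike the quantile residuals of Dunn and Smyth (1996), the transformation involves no fitted coefficients. It leads to an error bound of order $\varepsilon+\sqrt{p/n}$, which is the minimax order for the normal linear model (Gao, 2020). We then show that the answer depends on the response family in a sharp way. For regular count families with canonical link, robust estimation is possible exactly when a signed version of the transformation exists, and this happens exactly when the variance passes an integral test. We are not aware of an earlier criterion of this kind.

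Section 2 describes the model, and Section 3 defines the transformations and the estimators. Section 4 contains the characterizations, which are applied to count models in Section 5. Section 6 is a discussion. The proofs are in five appendices.

## 2 The model

Let $\{F_\eta:\eta\in\Theta\}$ be a known family of response distributions, indexed by the linear predictor, where $\Theta$ is an open interval. The link is absorbed in this notation. We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and

$$Y\mid X,U\ \sim\ F_{X^T\beta_0+U}.\tag{1}$$

The intercept $U$ is unobserved and independent of $X$, and $X^T\beta_0+U\in\Theta$ almost surely. The distribution $G$ of $U$ and the distribution $P$ of $X$ are unknown. For the Poisson family with log link we also allow $U=-\infty$, which gives $Y=0$.

*Assumption A.* There are $B\ge1$ and $m\in\mathbb R$ such that $G([m-B,m+B])\ge1/B$ and, for every unit vector $u$, there is an $a$ for which both sets

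$$\{x^T\beta_0+m\ge-B,\ x^Tu\le a\},\qquad\{x^T\beta_0+m\ge-B,\ x^Tu\ge a+1/B\}$$

have probability at least $1/B$.

This holds for some $B$ whenever $G(\mathbb R)>0$ and $X$ is not confined to an affine hyperplane; consider small balls around $p+1$ affinely independent support points. No moments are required, and the covariates may be discrete. If $X\sim N(0,I_p)$, then $B$ can be chosen independently of $p$ and $\beta_0$.

An *$\varepsilon$-contaminated sample* is obtained by replacing at most $\varepsilon n$ pairs $(x_i,y_i)$ with arbitrary ones. We call the slopes *robustly estimable* if there is an estimator $T$ with the following property. For each $B$ there is a $C$ such that, for all $n$, $p$, $\ell>0$ and all models satisfying Assumption A with constant $B$, there is an event of probability at least $1-e^{-\ell}$ on which

$$\|T-\beta_0\|\le C\left(\varepsilon+\sqrt{(p+\ell)/n}\right)\tag{2}$$

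for every $\varepsilon$ that makes the right side less than one and every $\varepsilon$-contaminated sample. Such an estimator is root-$n$ consistent for every $G$, and its maximum bias is $O(\varepsilon)$.

## 3 Estimation procedure

The procedure has three steps.

**Step 1.** Transform the responses so that they follow a censored linear model.

**Step 2.** Choose slopes that make the residuals as nearly independent of the covariates as possible.

**Step 3.** To resist heavy contamination, combine this criterion with a residual scale.

### 3.1 Linearization

We call the family *linearizable* if there are a signed kernel $K(y,dw)$ on $(0,\infty)$, with total variation bounded by a constant $\|K\|$, and a distribution function $H$ with a continuous positive density on $\mathbb R$, such that

$$\int K(y,(w,\infty))\,F_\eta(dy)=1-H(w-\eta),\qquad w\ge0,\ \eta\in\Theta.\tag{3}$$

The linearization is *exact* if each $K(y,\cdot)$ is a subprobability measure. In that case we can draw $W$ from $K(Y,\cdot)$, putting $W=0$ with the remaining probability. Under (1), $(X,W)$ then follows the model

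$$W=\max(0,\ X^T\beta_0+U+\xi),$$

where $\xi\sim H$ is independent of $(X,U)$. The unknown intercept has become part of an i.i.d. error.

Below, $E_1,E_2,\dots$ are independent standard exponential variables, and an empty maximum is zero. If a transformation gives an uncensored $W=\eta+\xi$, its positive part satisfies (3). The following theorem is proved in Appendix A.

**Theorem 1.** *The following families are exactly linearizable.*

*(a) Every nondegenerate infinitely divisible natural exponential family with canonical link, after changing the signs of $Y$ and $\eta$ if necessary.*

*(b) The Poisson and NB families with log link, by $W=\max(E_1,\dots,E_Y)$, and the gamma family with log link, by $W=\log Y$. These transformations do not involve the dispersion parameter.*

*(c) The Tweedie family with log link and variance $\alpha\mu^q$, for known $\alpha$ and $q\in(1,2)$.*

*(d) The family $\mathrm{Beta}(\mu/\alpha,(1-\mu)/\alpha)$ with logit link and known $\alpha$. If $Z$ is an independent gamma variable with shape $1/\alpha$ and unit scale, then*

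$$W=\log\log\left(1+\frac{E_2}{Z(1-Y)}\right)-\log\log\left(1+\frac{E_1}{ZY}\right)$$

*equals $\eta$ plus a standard logistic error.*

The families in (a) are those that admit every positive value of a dispersion parameter (Jørgensen, 1987). The proof uses sufficiency to split the response into independent parts, as in data thinning (Neufeld et al., 2024). It combines this with an extension of the classical fact behind (b), that the maximum of a Poisson number of exponential variables has a censored Gumbel distribution.

### 3.2 The initial estimator

We work with the kernel itself, so that the estimators do not depend on random draws. Let $P_n$ be the empirical distribution of the $x_i$, and put

$$\Lambda_n=\frac1n\sum_{i=1}^n\delta_{x_i}\otimes K(y_i,\cdot),\qquad N_n(S,J;b)=\Lambda_n\{(x,w):x\in S,\ w-x^Tb\in J\}.$$

Define

$$R_n(b)=\sup\big\{N_n(S_1,J;b)P_n(S_2)-N_n(S_2,J;b)P_n(S_1)\big\}.$$

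The supremum is over intervals $J=(c,d]$ with $d\le\infty$, and over sets $S_1,S_2$ that are intersections of two open or closed half-spaces, subject to $x^Tb+c\ge0$ on $S_2$. This restriction says that residuals in $J$ are not censored on $S_2$. At the true slopes, they can therefore be no more frequent on $S_1$ than on $S_2$. Empty sets are allowed, so $R_n\ge0$.

The *initial estimator* $\tilde\beta$ is any $b$ at which $R_n(b)+\sqrt{p/n}$ is at most twice its infimum. The criterion draws on minimum distance from independence (Manski, 1983), comparisons of censored residuals (Honoré and Powell, 1994), and regression depth (Rousseeuw and Hubert, 1999).

### 3.3 Final estimator

Suppose that the linearization is exact. Let $s_n(b)$ be the infimum of the lengths of closed intervals $J$ for which $N_n(\mathbb R^p,J;b)$ is at least half the total mass of $\Lambda_n$. This is the least median of squares scale (Rousseeuw, 1984) of the uncensored residuals. The *final estimator* $\hat\beta$ is any $b$ at which

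$$(1+s_n(b))\left(R_n(b)+\sqrt{p/n}\right)$$

is at most twice its infimum.

*Assumption B.* There are monotone functions $\omega$ and $\tau$, with $\omega(0+)=0$ and $\tau(\infty)=0$, and a number $m$, such that for all $r>0$, all $a$ and all unit vectors $u$,

$$\Pr(a\le X^Tu\le a+r)\le\omega(r),\qquad\Pr(U>-\infty,\ |U-m|>r)\le\tau(r).$$

The following theorem is proved in Appendix B.

**Theorem 2.** *(a) If the family is linearizable, the slopes are robustly estimable by $\tilde\beta$. The constant in (2) depends only on $B$, $\|K\|$ and $H$.*

*(b) Suppose that the linearization is exact and that Assumption B holds. Put $\pi_0=\Pr(W>0)$. For every $\zeta>0$ there is a $C$, depending only on $\zeta,\omega,\tau,H$, with the following property. If $n\ge C(p+\ell)$, then with probability at least $1-e^{-\ell}$, $\hat\beta$ satisfies inequality (2) for all $\varepsilon\le\pi_0/2-\zeta$ and all $\varepsilon$-contaminated samples.*

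**Remark 1.** The bound in (b) is uniform in $\beta_0$, and for such a bound the fraction $\pi_0/2$ cannot be replaced by a larger multiple of $\pi_0$. Take Poisson regression with $X\sim N(0,1)$, $U=0$, and slopes $\lambda$ and $2\lambda$. As $\lambda\to\infty$, $\pi_0\to1/2$ in both models, and they have common mass at least $1/2-o(1)$. A sample from their average can thus be obtained from either one by replacing a little more than a quarter of the observations.

## 4 Characterizations for the canonical link

In this section the family is a nondegenerate natural exponential family,

$$F_\theta(dy)=e^{\theta y}F_0(dy)/M(\theta),\qquad M(\theta)<\infty\ \text{ for all }\theta\in\mathbb R,\tag{4}$$

and $\eta=\theta$. We write $\kappa=\log M$. The mean is $\mu=\kappa'$ and the variance is $V=\kappa''$.

### 4.1 Existence of a robust estimator

*Assumption C.* $F_0$ is a log-concave distribution whose support is $\{0,1,2,\dots\}$ or $\{0,\dots,N\}$. Moreover, for some $A\ge1$,

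$$1+V(\theta')\le A(1+V(\theta))\quad\text{if }|\theta-\theta'|\le1,\tag{5}$$

$$|E_\theta e^{itY}|\le A\exp(-t^2V(\theta)/A)\quad\text{if }|t|\le\pi.\tag{6}$$

Our main result is proved in Appendix C.

**Theorem 3.** *Consider a family (4) with canonical link.*

*(a) Under Assumption C, the following are equivalent:*

*(i) the slopes are robustly estimable;*

*(ii) the family is linearizable;*

*(iii) $\displaystyle\int_0^\infty\frac{e^{\theta/2}}{V(\theta)}\,d\theta<\infty$.*

*(b) If $F_0$ has bounded support, whether discrete or not, then (i) and (ii) are false.*

*In the negative cases, (2) already fails for one balanced binary covariate, intercepts in $[0,1]$, and slopes restricted to any given open interval.*

**Remark 2.** The obstacle is robustness, and not necessarily identification. If $a_y=F_0\{y\}>0$ for all $y\ge0$ and $a_{-1}=0$, then $a_{Y-1}/a_Y$ has mean $e^\theta$. When $Ee^U<\infty$, this gives an unbiased estimating equation for the slopes. If the integral diverges, Theorem 3 shows that neither a modification of this equation nor any other method has bias $O(\varepsilon)$.

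### 4.2 When the unknown distribution costs nothing

Write $F[G]=\int F_u\,G(du)$, let $G_b$ be $G$ shifted by $b$, and let $\|\cdot\|_1$ be the total variation norm. Consider two groups of equal size with distributions $F[G]$ and $F[G_\beta]$. The contamination needed to make a false effect $b$ fit perfectly is proportional to

$$\Delta(\beta,b,G)=\inf_{G'}\big\{\|F[G]-F[G']\|_1+\|F[G_\beta]-F[G'_b]\|_1\big\}.$$

Distances of this kind determine the lower bounds for the bias in Donoho and Liu (1988). If $G$ were known, only $G'=G$ would be allowed. The next theorem, proved in Appendix D, says when this knowledge is useless.

**Theorem 4.** *For a family (4), the following are equivalent:*

*(i) $\Delta(\beta,b,G)=\|F[G_\beta]-F[G_b]\|_1$ for all $G$, all $\beta$ and all $b<0$;*

*(ii) for each $d>0$, there is a Markov kernel that maps $F_\theta$ to $F_{\theta-d}$ for all $\theta$;*

*(iii) the family is infinitely divisible and has no negative jumps.*

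The statement for $b>0$ follows by changing signs. Only the normal family has the property for both signs.

## 5 Application to count regression

Appendix E verifies Assumption C for the following families.

*Conway–Maxwell–Poisson regression* (Sellers and Shmueli, 2010). Here $F_\theta\{y\}\propto e^{\theta y}/(y!)^\nu$, with a dispersion parameter $\nu>0$ that we take as known. As $\theta\to\infty$, $V(\theta)\sim e^{\theta/\nu}/\nu$ (Daly and Gaunt, 2016). The slopes are therefore robustly estimable if and only if $\nu<2$. The boundary is not at the Poisson value $\nu=1$, but lies inside the underdispersed range.

*Zero-truncated Poisson regression.* This is the positive part of a hurdle model. We apply Theorem 3 to $Y-1$. Since $V(\theta)\sim e^\theta$, the slopes are robustly estimable.

*Sums of independent Bernoulli variables.* The criterion applies to every finite or infinite sum of nondegenerate independent Bernoulli variables with finite mean. Finite sums, including the binomial family, fail it.

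## 6 Discussion

In the models of Theorem 1, residuals of a linear or censored linear model exist after randomization. The length of the slope vector can then be estimated robustly, together with its direction, without specifying the distribution of the intercept. For NB regression this covers an unknown dispersion parameter and any constant proportion of excess zeros. For regular count families with canonical link, Theorem 3 shows that no other method succeeds where linearization fails.

The results have limits. The intercept must be independent of the covariates. In parts (a), (c) and (d) of Theorem 1, the dispersion parameter of the conditional family is taken as known, and only the additional dispersion is free. We make no claim about the efficiency of the estimators or their computation for large $p$. In the negative cases we show that the bias is not $O(\varepsilon)$, but we do not determine its order. A criterion for general links, or for unbounded continuous families that are not infinitely divisible, remains to be found.

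# Appendices

Constants $c$ and $C$ may change from line to line.

## A Proof of Theorem 1

(a) Fix $\theta_0\in\Theta$ and realize $Y\sim F_{\theta_0}$ through its Lévy–Itô decomposition, with normal variance $\sigma^2$ and Lévy measure $\rho$. Tilt the joint law of all the components by $\exp((\theta-\theta_0)Y)$. This gives $Y$ the law $F_\theta$ and leaves the conditional law of the components given $Y$ unchanged. Hence the components can be simulated from $Y$ without knowing $\theta$.

If $\sigma>0$, the tilted normal component $Z$ is $N(\sigma^2(\theta-\theta_0),\sigma^2)$, and we take $W=\theta_0+Z/\sigma^2$.

Otherwise, after a change of sign if necessary, there is a compact set $J\subset(0,\infty)$ with $\rho(J)>0$. Under the tilted law, the jumps in $J$ form a Poisson process with intensity $e^{(\theta-\theta_0)j}\rho(dj)$. Call them $j_1,\dots,j_N$ and put $W=\max_kE_k/j_k$. For $w\ge0$, a jump of size $j$ produces a value above $w$ with probability $e^{-wj}$. Therefore

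$$\Pr(W\le w)=\exp\left(-\int_Je^{(\theta-\theta_0-w)j}\rho(dj)\right).$$

The right side is $H(w-\theta)$ for a distribution function $H$ with a continuous positive density.

(b) For $w\ge0$ we have $\Pr(W\le w)=E(1-e^{-w})^Y$. This equals $\exp(-e^{\eta-w})$ in the Poisson case, and $(1+\alpha e^{\eta-w})^{-1/\alpha}$ in the NB case with variance $\mu+\alpha\mu^2$. The gamma case is immediate.

(c) $Y$ is a sum of $N$ gamma variables with shape $s=(2-q)/(q-1)$ and scale $\gamma=\alpha(q-1)\mu^{q-1}$, where $N$ is Poisson with mean $\lambda=\mu^{2-q}/(\alpha(2-q))$. The law of $N$ given $Y$ involves $\lambda$ and $\gamma$ only through $\lambda/\gamma^s$, which is free of $\mu$. Simulate $N$, apply (b) to it, and divide the result by $2-q$.

(d) $ZY$ and $Z(1-Y)$ are independent gamma variables with shapes $\mu/\alpha$ and $(1-\mu)/\alpha$. If $Z_a$ is gamma with shape $a$, then

$$\Pr(\log(1+E_1/Z_a)>t)=E\exp(-Z_a(e^t-1))=e^{-at}.$$

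Thus $W$ is $\log(\mu/(1-\mu))$ plus the logarithm of a ratio of independent standard exponential variables. ∎

## B Proof of Theorem 2

Let $\Lambda$, $N$ and $R$ be the population versions of $\Lambda_n$, $N_n$ and $R_n$, and let $\Psi$ be the distribution function of $U+\xi$. By (3),

$$E[K(Y,(w,\infty))\mid X=x]=1-\Psi(w-x^T\beta_0),\qquad w\ge0.\tag{7}$$

Hence $N(S,J;\beta_0)\le P(S)\Pr(U+\xi\in J)$, with equality for an admissible $S_2$. It follows that $R(\beta_0)=0$. Throughout we write $v=b-\beta_0$.

**Sampling error.** Intersections of at most four half-spaces in $\mathbb R^{p+1}$ form a class of VC dimension $O(p)$. The expected uniform deviation of an empirical measure over such a class is $O(\sqrt{p/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). We can write $K(y,\cdot)=\|K\|\,E[\sigma I(W\in\cdot)\mid y]$ for a random pair $(W,\sigma)$ with $\sigma\in\{-1,0,1\}$. Jensen's inequality therefore gives the same bound for $\Lambda_n$.

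By the bounded differences inequality, with probability at least $1-e^{-\ell}$ the uncontaminated versions of $\Lambda_n$ and $P_n$ are within

$$\delta=C_0\sqrt{(p+\ell)/n}$$

of $\Lambda$ and $P$ on all these sets. Here $C_0\ge1$ depends only on $\|K\|$. We work on this event. For every $\varepsilon$-contaminated sample,

$$\sup_b|R_n(b)-R(b)|\le C(\varepsilon+\delta).\tag{8}$$

**Part (a).** Let $v\ne0$, and let $S_1,S_2$ be the two sets of Assumption A for $u=v/\|v\|$. Put $L=m+B$ and $J=(c_0,\infty)$, where $c_0=L-a\|v\|$. On $S_2$ we have $x^Tb+c_0\ge0$, so this choice is admissible. By (7), the conditional mass of residuals in $J$ given $x$ is

$$1-\Psi\big(\max(-x^T\beta_0,\ x^Tv+c_0)\big).$$

It is at least $1-\Psi(L)$ on $S_1$ and at most $1-\Psi(L+\|v\|/B)$ on $S_2$. On $[L,L+1]$, the density of $\Psi$ is at least $B^{-1}\min_{[0,2B+1]}H'$. Consequently

$$R(b)\ge B^{-2}\big(\Psi(L+\|v\|/B)-\Psi(L)\big)\ge c\min(1,\|v\|).\tag{9}$$

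The definition of $\tilde\beta$ and (8) give $R(\tilde\beta)\le C(\varepsilon+\delta)$. Together with (9), this proves (a).

**Part (b).** We may assume that $\pi_0\ge2\zeta$. By enlarging $C$, we may also assume that $\delta$ is smaller than any given positive function of $\zeta$; in particular, $\delta\le\zeta/8$. Choose $D$ and $r$, depending only on $\zeta,\omega,\tau,H$, such that

$$\Pr(U>-\infty,\ |U+\xi-m|>D)\le\zeta/2,\qquad\omega(r)<\zeta/8.$$

*Assumption A holds.* The set $\{x^T\beta_0+m\ge-D\}$ has probability at least $\pi_0-\zeta/2\ge\zeta$. Given $u$, choose $a$ so that the part of this set with $x^Tu\le a$ has probability $\zeta/2$. The part with $x^Tu\ge a+r$ then has probability at least $\zeta/4$. Also $G([m-B,m+B])\ge2\zeta-\tau(B)$. Thus (9) holds with a constant of the required kind.

*The scale.* Let $\Gamma$ be the part of $\Lambda_n$ that comes from unreplaced observations and lies in $\{|w-x^T\beta_0-m|\le D\}$. Writing $|\cdot|$ for total mass, we have

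$$|\Gamma|\ge\pi_0-\zeta/2-\delta-\varepsilon\ge\zeta,\qquad|\Lambda_n-\Gamma|\le\zeta/2+2\delta+\varepsilon.$$

So $|\Gamma|-|\Lambda_n-\Gamma|\ge\zeta/2$, which gives $s_n(\beta_0)\le2D$.

For any $b$, a residual interval of length $s$ that carries half of $\Lambda_n$ carries $\Gamma$-mass at least $\zeta/4$. On that part of $\Gamma$, $x^Tv$ lies in an interval of length $s+2D$. Hence $\zeta/4\le\omega((s+2D)/\|v\|)+\delta$, and

$$s_n(b)\ge r\|v\|-2D.\tag{10}$$

*Distant slopes.* Put $k=\lceil32/\zeta^2\rceil$. We claim that, if $\|v\|$ exceeds a suitable constant,

$$R_n(b)\ge2/k^2.\tag{11}$$

Let $\gamma$ be the image of $\Gamma$ under $(x,w)\mapsto w-x^Tb$. A closed interval of length $2D$ has $\gamma$-mass at most $\omega(4D/\|v\|)+\delta$. This is less than $\zeta/(4k)$ when $\|v\|$ is large and $\delta$ is small. For $j=0,\dots,k$, let $c_j$ be the smallest number with $\gamma((-\infty,c_j])\ge\zeta/2+j\zeta/(2k)$. Each $J_j=(c_{j-1},c_j]$ has $\gamma$-mass at least $\zeta/(4k)$, and so has length greater than $2D$. Put

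$$S_{1j}=\{c_{j-1}-D<m-x^Tv\le c_j+D\},\qquad S_{2j}=\{x^Tb+c_{j-1}\ge0\}.$$

Then $N_n(S_{1j},J_j;b)\ge\zeta/(4k)$. Since $w>0$, a point with residual at most $c_0$ has $x\in S_{2j}$, so $P_n(S_{2j})\ge\zeta/2$. Therefore

$$R_n(b)\ge\frac{\zeta^2}{8k}-N_n(\mathbb R^p,J_j;b)\,P_n(S_{1j}).$$

The factors $N_n(\mathbb R^p,J_j;b)$ sum to at most 1. The factors $P_n(S_{1j})$ sum to at most 2, because no $x$ lies in three of these sets. By the Cauchy–Schwarz inequality, one of the products is at most $2/k^2$. Since $\zeta^2/(8k)\ge4/k^2$, this proves (11).

*Conclusion.* Comparison with $\beta_0$ gives $(1+s_n(\hat\beta))R_n(\hat\beta)\le C(\varepsilon+\delta)$. With (10) and (11), this bounds $\|\hat\beta-\beta_0\|$ by a constant. With (8) and (9), it gives $\min(1,\|\hat\beta-\beta_0\|)\le C(\varepsilon+\delta)$. The two bounds imply (2). ∎

## C Proof of Theorem 3

Theorem 2 shows that (ii) implies (i). Under Assumption C we write $v=1+V$. If $\int_0^\infty e^{\theta/2}v(\theta)^{-1}d\theta<\infty$, then (5) forces $v(\theta)\to\infty$. Thus $V$ may be replaced by $v$ in (iii).

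### C.1 A robust estimator yields an entire function

For bounded $g$, the function $E_zg=M(z)^{-1}\int g(y)e^{zy}F_0(dy)$ is meromorphic in $z\in\mathbb C$. Its poles lie in the countable set $\mathcal Z$ of zeros of $M$.

**Lemma 1.** *Suppose that an estimator satisfies (2) for a balanced covariate $X\in\{0,1\}$, all $G$ on $[0,1]$, and all slopes in an open interval. Then there is a $g$ with $|g|\le1$ such that $\varphi(z)=E_zg$ is entire and nonconstant.*

The proof produces a moment restriction free of the random effect, of the kind used in functional differencing (Bonhomme, 2012).

*Proof.* Choose $\beta$ in the interval with $\beta\notin\mathcal Z-\mathcal Z$, and let $G$ be uniform on $[0,1]$. Let $\mathcal L\subset L^1(F_0)\times L^1(F_0)$ be the space of pairs $(F[\gamma],F[\gamma_\beta])$, where $\gamma$ is a signed measure on $[0,1]$ with bounded density and total mass zero. For small $t>0$, $G'=G+t\gamma$ is a probability measure, and

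$$\big(F[G']-F[G],\ F[G'_{\beta+t}]-F[G_\beta]\big)=t\big(F[\gamma],\ F[\gamma_\beta]+F_{\beta+1}-F_\beta\big)+o(t).$$

Suppose that $(0,F_{\beta+1}-F_\beta)$ lies in the closure of $\mathcal L$. Then for every $\delta>0$ we obtain two models, with slopes $\beta$ and $\beta+t$, whose observations can be coupled so as to differ with probability less than $\delta t$. With probability tending to one, a sample from the second is a $2\delta t$-contamination of a sample from the first. Applying (2) to both models with $\ell=2$, and letting $n\to\infty$, gives $t\le2C\delta t$. This is false for small $\delta$.

By the Hahn–Banach theorem, there are therefore $g_0,g_1$, bounded by one, such that $E_ug_0+E_{u+\beta}g_1$ is constant for $u\in[0,1]$ and $E_{\beta+1}g_1\ne E_\beta g_1$. By analytic continuation, $E_zg_1=\text{const}-E_{z-\beta}g_0$. The poles of this function lie in $\mathcal Z\cap(\mathcal Z+\beta)$, which is empty. ∎

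**Lemma 2.** *For such a function $\varphi$ and real $\theta,t$,*

$$\log^+|\varphi(\theta+it)|\le3|t|\,\big(\mu(\theta+2|t|)-\mu(\theta-2|t|)\big).\tag{12}$$

*Proof.* We have $\log^+|\varphi(z)|\le\kappa(\operatorname{Re}z)-\log|M(z)|$. Average this over the circle with center $\theta$ and radius $2|t|$. By subharmonicity, the average of $\log|M|$ is at least $\kappa(\theta)$. By convexity, the average of $\kappa(\operatorname{Re}z)-\kappa(\theta)$ is at most $|t|(\mu(\theta+2|t|)-\mu(\theta-2|t|))$. Finally, $\log^+|\varphi|$ is nonnegative and subharmonic. By the Poisson formula, its value at half the radius is at most three times its average. ∎

### C.2 Bounded support

Here $\mu$ is bounded and increasing. By (12), $\varphi$ is of exponential type, and $\log^+|\varphi(\theta\pm i\theta/4)|=o(\theta)$ as $\theta\to\infty$.

We use a standard fact about a nonzero entire function of exponential type that is bounded by one on $\mathbb R$. In the upper and lower half-planes its indicator has the form $\sigma_\pm|\sin\vartheta|$, and its modulus is at most $\exp(\sigma_\pm|\operatorname{Im}z|)$ (Levin, 1996, Lectures 6 and 16). The two rays above give $\sigma_\pm\le0$. So $\varphi$ is bounded, hence constant. With Lemma 1, this proves (b).

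### C.3 Necessity of the integral condition

We show that a function $\varphi$ as in Lemma 1 forces (iii). We use the method of Carleman (1933), with an additional term that comes from (12).

The function $u=\log^+(|\varphi|/2)$ is subharmonic, locally Lipschitz and $2\pi i$-periodic. It vanishes when $\operatorname{Re}z$ is sufficiently negative, because $\varphi(z)\to g(0)$ uniformly as $\operatorname{Re}z\to-\infty$. By Liouville's theorem it does not vanish everywhere. By (12) and (5),

$$u(\theta+it)\le Dt^2\quad\text{for }|t|\le\pi,\qquad D=12A^7v(\theta).$$

Let $\|\cdot\|_2$ be the norm of $L^2([0,2\pi],dt)$, and put $Q(\theta)=\|u(\theta+i\,\cdot)\|_2$. Then $Q\le25D$.

Fix $\theta$ with $Q>0$, and put $\delta=Q/(50D)\le1/2$. The function $(u-D\delta^2)^+$ of $t$ vanishes outside $[\delta,2\pi-\delta]$. Wirtinger's inequality on that interval gives

$$\|u_t\|_2\ge\frac12\Big(1+\frac\delta\pi\Big)\big(Q-\sqrt{2\pi}\,D\delta^2\big)\ge\frac Q2\Big(1+\frac\delta4\Big).$$

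Since $u$ is nonnegative and subharmonic, the Laplacian of $u^2$ is at least $2|\nabla u|^2$. Integrating over a period gives $(Q^2)''\ge2\|u_\theta\|_2^2+2\|u_t\|_2^2$ in the sense of distributions. In particular $Q^2$ is convex, so $Q$ is nondecreasing and eventually positive. Where $Q>0$ we have $|Q'|\le\|u_\theta\|_2$, and hence

$$Q''\ge\frac{\|u_t\|_2^2}{Q}\ge\frac Q4+\frac{Q^2}{400D}.\tag{13}$$

Put $q=e^{-\theta/2}(Q'+Q/2)$, using right derivatives. For large $\theta$, $q$ is positive and, by (13), $q'\ge ce^{-\theta/2}Q^2/v$. Convexity of $Q$ gives $Q'(k)\le Q(k+1)$, so that

$$e^{k/2}q(k)\le\tfrac32Q(k+1)\le Cv(k)\tag{14}$$

for large integers $k$. Let $b_k=e^{k/2}/v(k)$. Integrate the bound for $q'$ over $[k+1,k+2]$, and use (5) and the first inequality in (14). This gives $q(k+2)\ge q(k)+cb_kq(k)^2$. Since $b_kq(k)\le C$ by (14),

$$\frac1{q(k)}-\frac1{q(k+2)}\ge\frac{cb_k}{1+cb_kq(k)}\ge c'b_k.$$

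The left side is summable in $k$. Thus $\sum b_k<\infty$, which by (5) is (iii). Together with Lemma 1 and C.2, this also proves the last assertion of the theorem.

### C.4 Sufficiency of the integral condition

Assume (iii). For $j\ge0$ put $v_j=\inf\{v(\theta):e^{\theta/2}\ge2^j\}$. Let $I_i$ be the integral of $e^{\theta/2}/v$ over $\{2^i\le e^{\theta/2}\le2^{i+1}\}$. By (5), $1/v_j\le C\sum_{i\ge j}2^{-i}I_i$. Hence $\sum_j2^j/v_j<\infty$.

We use a product of the type in Ingham (1934). Put $n_j=2\lceil4^j/v_j\rceil+2$, and choose $j_0$ so large that $\sigma=e\sum_{j\ge j_0}n_j2^{-j}$ satisfies $A\sigma^2\le2$. Define

$$\Phi(z)=\prod_{j\ge j_0}\left(\frac{\sin(ez/2^j)}{ez/2^j}\right)^{n_j},\qquad\psi(z)=e^z\,\Phi(e^{z/2}).$$

The function $\Phi$ is even and entire, and on $\mathbb R$ it is nonnegative with isolated zeros. So $\psi$ is an entire function of $e^z$. We claim that

$$|\psi(\theta-w+it)|\le Ce^{-|\theta-w|}\exp\left(\frac{v(\theta)t^2}{2A}\right),\qquad\theta\in\mathbb R,\ w\ge0,\ |t|\le\pi.\tag{15}$$

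Put $r=e^{(\theta-w)/2}$. The claim is clear if $r<2^{j_0+1}$. Otherwise $2^j\le r<2^{j+1}$ for some $j>j_0$, and $v(\theta)\ge v_j$ because $w\ge0$. We use $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, keeping the decay of the factors $j_0$ and $j$ only. This gives

$$|\Phi(re^{it/2})|\le Cr^{-4}\exp(\sigma r|t|/2-n_j).$$

Moreover,

$$\frac{\sigma r|t|}2\le\frac{v(\theta)t^2}{2A}+\frac{A\sigma^2r^2}{8v(\theta)}\le\frac{v(\theta)t^2}{2A}+n_j,$$

and (15) follows.

Since $V$ is unbounded, $a_y=F_0\{y\}>0$ for all $y\ge0$. Define $k(y,w)$ by the power series expansion

$$\psi(\theta-w)M(\theta)=\sum_{y\ge0}k(y,w)\,a_ye^{\theta y}.$$

Then $E_\theta k(Y,w)=\psi(\theta-w)$. For every real $\theta$, Cauchy's formula gives

$$k(y,w)F_\theta\{y\}=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\theta-w+it)\,E_\theta e^{it(Y-y)}\,dt.$$

By (6) and (15), the modulus of the right side is at most $Ce^{-|\theta-w|}v(\theta)^{-1/2}$. By log-concavity, there is a $\theta_y$ for which $y$ is a mode of $F_{\theta_y}$. Chebyshev's inequality then gives $F_{\theta_y}\{y\}\ge cv(\theta_y)^{-1/2}$. Therefore

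$$|k(y,w)|\le Ce^{-|\theta_y-w|}\qquad\text{for all }y\text{ and all }w\ge0.$$

Let $K(y,dw)=c_1\big(\int_0^1k(y,w+a)\,da\big)dw$. Its total variation is bounded uniformly in $y$. Its mean under $F_\theta$ has density $h(w-\theta)$, where $h(s)=c_1\int_0^1\psi(-s-a)\,da$. The function $h$ is continuous and positive, and it is integrable by (15). Choosing $c_1$ so that $\int h=1$ gives (3). Thus (iii) implies (ii). ∎

## D Proof of Theorem 4

We use Kolmogorov's representation: $F_0$ is infinitely divisible if and only if $\kappa''(\theta)=\int e^{\theta j}\varrho(dj)$ for a finite positive measure $\varrho$. It then has no negative jumps if and only if $\varrho$ is carried by $[0,\infty)$.

**(iii) implies (ii).** The function $\kappa(\theta)-\kappa(\theta-d)$ has second derivative $\int e^{\theta j}(1-e^{-dj})\varrho(dj)$. Up to a constant, it is therefore a cumulant generating function. So $Y\sim F_0$ can be written as a sum of $Y'\sim F_{-d}$ and an independent variable. Tilting by $e^{\theta Y}$ as in Appendix A shows that the conditional law of $Y'$ given $Y$ is the required kernel.

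**(ii) implies (iii).** The first step is the factorization idea of Ehm and Müller (1983). Let $Y\sim F_0$, and draw $Y'$ from the kernel. The likelihood ratio of $Y'$ is the conditional expectation of that of $Y$. Hence $Z_d=Y-Y'$ satisfies

$$Ee^{\theta Z_d}=\exp\big(\kappa(\theta)-\kappa(\theta-d)+\kappa(-d)\big).$$

This is increasing on all of $\mathbb R$, so $Z_d\ge0$. As $d\to0$, $d^{-1}E[Z_de^{\theta Z_d}]\to\kappa''(\theta)$ for every $\theta$. By the continuity theorem, $\kappa''$ is the Laplace transform of a finite positive measure on $[0,\infty)$.

**(ii) implies (i).** Markov kernels contract total variation, so $\|F[G]-F[G']\|_1\ge\|F[G_b]-F[G'_b]\|_1$ for $b<0$. By the triangle inequality, $G'=G$ attains the infimum.

**(i) implies (ii).** Fix $d>0$. Taking $b=-d$, $\beta=h-d$ and $G'=G_h$ gives

$$\|F[\gamma_{-d}]\|_1\le\|F[\gamma]\|_1\tag{16}$$

for $\gamma=G_h-G$. Up to a positive factor, every finitely supported signed measure on a lattice $h\mathbb Z$ with total mass zero and nonpositive partial sums has this form.

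Now let $\gamma$ be any signed measure on finitely many rational points. Apply (16) to $\gamma+a\delta_T-(a+\gamma(\mathbb R))\delta_{-T}$, where $a>2\|\gamma\|_1$, and let the integer $T$ tend to infinity. Let $I=(y_-,y_+)$ be the interior of the convex hull of the support of $F_0$. The mass of $F_{\pm T}$ moves to $y_\pm$, and it concentrates on the point $y_\pm$ if that point is an atom. In the limit we obtain

$$L(F[\gamma_{-d}])\le L(F[\gamma]),\qquad\text{where }L(F)=|F|(I)+F\{y_+\}-F\{y_-\}.\tag{17}$$

Adding (17) for $\gamma$ and $-\gamma$ gives

$$|F[\gamma_{-d}]|(I)\le|F[\gamma]|(I).\tag{18}$$

By continuity, both inequalities hold for all finitely supported $\gamma$.

Suppose that $y_+$ is an atom. Iterating (18) gives $F_\theta(I)\le F_{\theta+kd}(I)\to0$, so the support has two points. Then (17) with $\gamma=-\delta_\theta$ gives $F_{\theta-d}\{y_+\}\ge F_\theta\{y_+\}$, which is false. So $y_+$ is not an atom, and (17) becomes

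$$F[\gamma_{-d}]^+(I)\le F[\gamma]^+(I).\tag{19}$$

By uniqueness of Laplace transforms, the restrictions of the measures $F[\gamma]$ to $I$ are dense in $L^1(F_0|_I)$. By (18), the map $F[\gamma]|_I\mapsto F[\gamma_{-d}]|_I$ extends to a contraction of this space. By (19) it is positive, so it is given by a sub-Markov kernel on $I$. If $y_-$ is not an atom, this kernel preserves mass. Otherwise we send the missing mass, and $y_-$ itself, to $y_-$. This gives (ii). ∎

## E Verification of Assumption C

Log-concavity is standard in all three examples.

**Bernoulli sums.** Under $F_\theta$ the summands remain independent, with success probabilities $p_k$, say. Then $V=\sum p_k(1-p_k)$ and $|V'|\le V$, which gives (5). Also

$$|E_\theta e^{itY}|^2=\prod_k\big(1-4p_k(1-p_k)\sin^2(t/2)\big)\le\exp(-4Vt^2/\pi^2).$$

In the other two examples, (5) follows from the asymptotic form of $V$. Since $V$ is bounded on left half-lines, (6) needs to be checked only for large $\theta$.

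**Zero-truncated Poisson.** With $\lambda=e^\theta$, we have $|E_\theta e^{itY}|\le(e^{\lambda\cos t}+1)/(e^\lambda-1)$, which gives (6).

**Conway–Maxwell–Poisson.** Put $N=e^{\theta/\nu}$, $f(z)=(N^z/\Gamma(z+1))^\nu$ and $\Sigma=\sum_yf(y)$. Let $0<t\le\pi$ and $h=tN/(2\nu)$. We may assume $h\ge1$, since otherwise $t^2N$ is bounded. For $x\ge N/2$, the product formula for the gamma function gives

$$|f(x+is)|=f(x)\prod_{k\ge1}\Big(1+\frac{s^2}{(x+k)^2}\Big)^{\nu/2}\le f(x)e^{\nu s^2/N}.$$

Take half-integers $x_1\in[N/2,N/2+1]$ and $x_2\in[2N,2N+1]$. The sum of $f(y)e^{ity}$ over $x_1<y<x_2$ is the integral of $f(z)e^{itz}/(e^{2\pi iz}-1)$ around the rectangle $[x_1,x_2]\times[-h,h]$. On this contour the modulus of the integrand is at most $2f(x)e^{-t|s|/2}$.

By Stirling's formula, $\int_{x_1}^{x_2}f\le C\Sigma$, so the horizontal sides contribute at most $C\Sigma e^{-t^2N/(4\nu)}$. By the same formula, the vertical sides and the terms outside $(x_1,x_2)$ contribute at most $C\Sigma e^{-cN}$. Since $V\sim N/\nu$, (6) follows. ∎
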